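\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{On which regular exponential families have robust posterior means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Let $X_1,\dots,X_n$ be independent draws from $P_\theta$, the member of a natural
exponential family on $\R^d$ whose mean is $\theta$. Two Bayesians agree on this
likelihood but hold different priors, $G_0$ and $G_1$. The priors have a common mean, and
each has variance $\E|\theta-\E\theta|^2$ at most $V$. The first Bayesian assigns the risk
\[
R(G_1,n;G_0)\equiv\E_{G_0}\bigl|\E_{G_1}[\theta\mid X_1,\dots,X_n]-\theta\bigr|^2
\]
to the posterior mean of the second. Let $Q_n$ be the supremum of $R(G_1,n;G_0)/V$ over
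all $V>0$ and all such pairs of priors. Ignoring the data and reporting the common mean
costs at most $V$, so $Q_n$ measures how much harm updating with the wrong prior can do.
Call the family \emph{robust} if $\sup_nQ_n<\infty$. In the scalar normal model,
\citet{chen} bounds the risk uniformly in the noise level, provided that $G_1$ obeys a
polynomial tail condition. For which likelihoods can a bound of this kind hold?

We answer this question for all \emph{regular} families. These have densities
$e^{\eta\cdot x-\psi(\eta)}$ with respect to a measure $\nu$ that is not concentrated on a
hyperplane, and the set $H=\{\eta:\psi(\eta)<\infty\}$ is nonempty and open. Write
$\Theta=\nabla\psi(H)$ for the set of means and
$D(\mu,\theta)=\mathrm{KL}(P_\mu\,\|\,P_\theta)$. The answer depends on one number, the
largest eccentricity of a Kullback--Leibler ball:
\[
A\equiv\sup\left\{\frac{|\theta'-\mu|}{|\theta-\mu|}:\ \mu,\theta,\theta'\in\Theta,\
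\theta\ne\mu,\ D(\mu,\theta')\le D(\mu,\theta)\right\}\in[1,\infty].
\]
Theorem~\ref{thm:main} shows that, for a universal constant $C$,
\begin{equation}\label{eq:main}
1+A^2\ \le\ \liminf_{n\to\infty}Q_n\ \le\ \sup_nQ_n\ \le\ C\,d\,A^{26}e^{A/3}.
\end{equation}
The upper bound needs no tail condition, and the lower bound holds even for priors with
arbitrarily light tails. Theorem~\ref{thm:sharp} shows that the gap in \eqref{eq:main} is
real when $d=1$: the order $A^2$ is correct for large $n$, while discrete normal families
attain the exponent $A/3$ at $n=1$.

Theorem~\ref{thm:criterion} makes the condition $A<\infty$ easy to check. A regular scalar
family is robust exactly when $H=\R$ and the mean map $\psi'$ is quasisymmetric. For
$d\ge2$, a regular family is robust exactly when its covariance matrices have bounded
condition numbers. Of the six families with quadratic variance function \citep{morris},
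only the normal passes the test. Proposition~\ref{prop:counts} measures two of the
failures: $Q_n$ has order $n^2$ for coin flips, and is infinite for Poisson counts.

The closest earlier result is that of \citet{chen}. The scalar normal family has $A=1$, so
after rescaling \eqref{eq:main} removes the tail condition there. This proves the uniform
bound that was claimed in the first version of that note and later withdrawn.
\citet{chenwu} give sharp regret bounds for priors whose marginal densities are close,
again in the normal model. We do not know of an earlier characterization of the
likelihoods for which two moments control the risk.\footnote{Two ideas below come from
elsewhere. First, the lower bound in \eqref{eq:main} uses the concentration of a
misspecified posterior at Kullback--Leibler minimizers \citep{berk}. That very little prior
mass can decide a posterior is a theme of \citet{owhadi}. Second, \citet{km} relate
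quasiconformal gradients, round sections, and the angle condition \eqref{eq:angle} for
finite convex functions on $\R^d$. The convex analysis in Theorem~\ref{thm:criterion} and
Lemma~\ref{lem:geometry} is a version of theirs. We include proofs because our balls are
drawn in mean coordinates and $\psi$ may be infinite. What is new here is the connection
with risk, together with its sharp quantitative form.}

We use some standard facts about regular families \citep[Chapters 1--3]{brown}. The
function $\psi$ is convex and lower semicontinuous on $\R^d$. On $H$ it is smooth, and its
Hessian is the positive definite covariance matrix. The map $\nabla\psi$ is a
diffeomorphism of $H$ onto the open convex set $\Theta$; we write $\eta_\theta$ for the
preimage of $\theta$. Define
\[
\psi_\mu(h)\equiv\psi(\eta_\mu+h)-\psi(\eta_\mu)-\mu\cdot h=\log\E_\mu e^{h\cdot(X-\mu)}.
\]
If $h=\eta_\theta-\eta_\mu$, then $\psi_\mu(h)=D(\mu,\theta)$ and
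$\nabla\psi_\mu(h)=\theta-\mu$. Since $\psi_\mu$ is convex and lower semicontinuous with a
unique minimizer, its sublevel sets are compact subsets of $H-\eta_\mu$.

Translating $X$, or multiplying it by a positive scalar, does not change $A$. The sample
mean is sufficient, and its laws form a regular family with divergence $nD$, hence with
the same $A$. Throughout, $B\equiv A+1$, and $C$ is a universal constant that may change
from line to line. Two auxiliary results, Lemmas~\ref{lem:geometry} and~\ref{lem:slope},
are proved at the end, independently of everything that precedes them.

The first step reduces the upper bound to a statement about two parameter values.

\begin{lemma}\label{lem:reduction}
Suppose $A<\infty$ and $n=1$. Let $K,K'>0$ be such that, for all $\mu,\theta\in\Theta$,
the likelihood ratio $L_\theta=dP_\theta/dP_\mu$ satisfies
\begin{equation}\label{eq:twopoint}
\E_\mu\bigl[|X-\mu|^2\,;\,L_\theta(X)<1/K\bigr]\le K'|\theta-\mu|^2 .
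\end{equation}
Then $Q_1\le4K+12A^2(1+2K')$.
\end{lemma}

\begin{proof}
Fix the true mean $\mu$, translate it to $0$, and put $W=\int|\theta-\mu|^2\,G_1(d\theta)$.
By Lemma~\ref{lem:geometry}, every $x\in\R^d$ belongs to $\Theta$, so the likelihood at
$X=x$ is proportional to $e^{-D(x,\theta)}$. Let
\[
\rho(\theta)=\max\{|\theta'-x|:D(x,\theta')\le D(x,\theta)\},
\qquad\text{so that}\quad|\theta-x|\le\rho(\theta)\le A|\theta-x|.
\]
As functions of $D(x,\theta)$, $\rho$ is nondecreasing and the likelihood is decreasing.
Chebyshev's association inequality gives
$\E_{G_1}[\rho^2\mid X=x]\le\int\rho^2\,dG_1\le2A^2(W+|x|^2)$. Therefore
\begin{equation}\label{eq:pointwise}
\E_{G_1}[|\theta|^2\mid X=x]\le6A^2(W+|x|^2).
\end{equation}

Let $N=\{x:\int L_\theta(x)\,G_1(d\theta)<1/(2K)\}$. Outside $N$, the left side of
\eqref{eq:pointwise} is at most $2K\int|\theta|^2L_\theta(x)\,G_1(d\theta)$, which has
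expectation $2KW$ under $P_\mu$. For $x\in N$, Markov's inequality gives
$G_1\{\theta:L_\theta(x)<1/K\}\ge1/2$. Hence, by Fubini's theorem and \eqref{eq:twopoint},
\[
\E_\mu[|X|^2\,;\,N]\le2\int\E_\mu[|X|^2\,;\,L_\theta<1/K]\,G_1(d\theta)\le2K'W.
\]
Using Jensen's inequality, and then \eqref{eq:pointwise} on $N$, we get
\[
\E_\mu\bigl|\E_{G_1}[\theta\mid X]-\mu\bigr|^2\le\bigl(2K+6A^2(1+2K')\bigr)W.
\]
The average of $W$ over $\mu\sim G_0$ is at most $2V$, because the priors share a mean.
\end{proof}

\begin{theorem}\label{thm:main}
Every regular family on $\R^d$ satisfies \eqref{eq:main}. In particular, it is robust if
$A<\infty$, and $Q_n\to\infty$ otherwise.

Moreover, let $\tau$ be any positive nonincreasing function. The lower bound in
\eqref{eq:main} remains true if $Q_n$ is restricted to priors with at most three atoms and
variance exactly $V$, such that
$G_1\bigl(|\theta-\E\theta|>s\sqrt V\bigr)\le\tau(s)$ for all $s\ge2$.
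\end{theorem}

\begin{proof}
We begin with the lower bound. Take $\mu,\theta_1,\theta_2\in\Theta$ with
$D(\mu,\theta_2)<D(\mu,\theta_1)$, and put
\[
a=|\theta_1-\mu|,\qquad b=|\theta_2-\mu|,\qquad\omega=(\mu-\theta_1)/a.
\]
The supremum of $b/a$ over such triples is $A$, since a weak inequality becomes strict
when $\eta_{\theta_2}$ moves slightly toward $\eta_\mu$. The prior
$G_0=(1-q)\delta_{\theta_1}+q\delta_\mu$ has mean $c=\theta_1+qa\omega$ and variance
$V=q(1-q)a^2$.

Fix $r\in(1/2,1)$, and let $z_+=c+r\sqrt V\omega$ and $z_-=c-r^{-1}\sqrt V\omega$. As
$q\to0$, both points tend to $\theta_1$, and a second-order expansion gives
$D(\theta_1,z_+)/D(\theta_1,z_-)\to r^4<1$. So for all small $q$,
\begin{equation}\label{eq:nearest}
D(\theta_1,z_+)<\min\{D(\theta_1,z_-),D(\theta_1,\theta_2)\},\qquad
D(\mu,\theta_2)<\min\{D(\mu,z_+),D(\mu,z_-)\}.
\end{equation}
Let $Z$ be the mean-zero variable on $\{r,-1/r\}$, which has variance $1$. For small
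$p>0$, define
\[
G_1=p\,\delta_{\theta_2}+(1-p)\,\mathrm{Law}(c_p+s_pZ\omega),\qquad
c_p=\frac{c-p\theta_2}{1-p},\qquad s_p^2=\frac V{1-p}-p|\theta_2-c_p|^2 .
\]
This prior has mean $c$ and variance $V$. As $p\to0$ with $q$ fixed, its two heavy atoms
tend to $z_\pm$, which lie at distance less than $2\sqrt V$ from $c$, and its third atom
stays in place. So for small $p$ the tail condition holds, and \eqref{eq:nearest} holds
with the heavy atoms in place of $z_\pm$.

Under $P_\theta$, the log posterior odds of an atom $z$ against an atom $z'$, divided by
$n$, tend almost surely to $D(\theta,z')-D(\theta,z)$. By bounded convergence,
\[
\lim_{n\to\infty}R(G_1,n;G_0)=(1-q)\,|c_p+rs_p\omega-\theta_1|^2+qb^2 .
\]
Divide by $V$, let $p\to0$, and then let $q\to0$. This gives
$\liminf_nQ_n\ge r^2+b^2/a^2$. Letting $r\to1$ and $b/a\to A$ proves the lower bound.

For the upper bound, assume $A<\infty$. Passing to the sample mean, we may take $n=1$. By
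Lemma~\ref{lem:reduction}, it is enough to prove \eqref{eq:twopoint} with
\[
K=e^{y+1},\qquad y=\frac{B+3}3+4,\qquad K'=CdB^{24}e^{B/3}.
\]
Fix $\theta\ne\mu$. Translate and rescale so that $\mu=0$ and $h=\eta_\theta-\eta_\mu$ is
a unit vector. Put $\lambda=\psi_0(h)$ and $Y=-h\cdot X$, and write $\E$ for $\E_0$. Then
$L_\theta=e^{-Y-\lambda}$, and $\lambda\le|\theta|$ by convexity. We bound the left side of
\eqref{eq:twopoint} by $K'\lambda^2$.

For a unit vector $\omega$ and $s=1/(B^2\max\{1,\lambda\})$,
Lemma~\ref{lem:geometry}(c) and convexity give $\psi_0(\pm s\omega)\le\min\{1,\lambda\}$.
Since $u^2\le2(\cosh u-1)$ for all $u$, and $e^u-1\le2u$ on $[0,1]$,
\begin{equation}\label{eq:variance}
\E(\omega\cdot X)^2\le4B^4\max\{\lambda,\lambda^2\}.
\end{equation}
Let $\lambda_0=\frac12B^{-9}e^{-(B+3)/3}$. If $\lambda\ge\lambda_0$, then
\eqref{eq:variance} gives $\E|X|^2\le4dB^4\lambda^2/\lambda_0\le K'\lambda^2$, and we are
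done.

Suppose instead that $\lambda<\lambda_0$. We show that so small a divergence forces $Y$ to
have a light right tail. Apply Lemma~\ref{lem:slope} to
$g(t)=\psi_0(-th)=\log\E e^{tY}$, with $k$, $l$ and $U$ as defined there. Because
$g(-1)=\lambda<B^{-5}$, we have $l>1$. By \eqref{eq:variance} and $l\le B^2k$,
\[
e^{U(0)}\le2B^4\lambda,\qquad e^{U(k)}\ge B^{-5}k^{-2},\qquad
e^{U(-1)}\le2\lambda,\qquad e^{U(-l)}\ge B^{-9}k^{-2}.
\]
It follows that
\begin{align*}
\log\frac1{2B^9k^2\lambda}&\le\min\{U(k)-U(0),\ U(-l)-U(-1)\}\\
&\le(B+3)\,\frac{\min\{k,l-1\}}{k+l}\tag{Lemma~\ref{lem:slope}}\\
&\le(B+3)\,\frac k{2k+1}.\tag{the maximum is at $l=k+1$}
\end{align*}
Equivalently,
\begin{equation}\label{eq:lambda}
\lambda\ge\frac1{2B^9k^2}\exp\left(-\frac{(B+3)k}{2k+1}\right).
\end{equation}
If $k\le1$, the right side would be at least $\lambda_0$. Hence $k>1$.

Let $\epsilon=1/(ky)\in(0,1)$, and let $\omega$ be a unit vector. We have
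$\psi_0(-kh)=B^{-5}\le1$, so $\psi_0(\pm k\omega/B^2)\le1$ by
Lemma~\ref{lem:geometry}(c). By convexity, $\psi_0\le1$ at the two points
$-(1-\epsilon)kh\pm\omega/(B^2y)$. Thus
\[
\E[(\omega\cdot X)^2\,;\,Y>y]
\le B^4y^2\,\E\left[2\cosh\Bigl(\frac{\omega\cdot X}{B^2y}\Bigr)
e^{(1-\epsilon)k(Y-y)}\right]\le2B^4y^2e^{2-ky}.
\]
The event $L_\theta<1/K$ implies $Y>y$, since $\lambda<1$. Summing over an orthonormal
basis and using \eqref{eq:lambda},
\[
\frac{\E[|X|^2\,;\,L_\theta<1/K]}{\lambda^2}
\le CdB^{24}\,k^4e^{-4k}\exp\left((B+3)\Bigl(\frac{2k}{2k+1}-\frac k3\Bigr)\right).
\]
Finally, $k^4e^{-4k}\le1$, and $\frac{2k}{2k+1}-\frac k3\le\frac13$ because
$(2k-1)(k-1)\ge0$. This proves \eqref{eq:twopoint}.
\end{proof}

We have not optimized the factor $dA^{26}$. The next result shows that, for scalar
families, neither $A^2$ nor the exponent $A/3$ can be improved.

\begin{theorem}\label{thm:sharp}
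Let $d=1$.
\begin{enumerate}
\item[(i)] For $T>0$, the family generated by
$\nu=\sum_{j\in\mathbb Z}e^{-Tj^2/2}\delta_j$ has $A\le T+7$. As $T\to\infty$, it has
$Q_1\ge(\frac1{18}-o(1))\,e^{T/3}$.
\item[(ii)] A regular family with $A<\infty$ has $Q_n\le CA^2$ for all $n\ge n_0$, where
$n_0$ depends only on $A$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), note that $H=\Theta=\R$, and that adding $T$ to $\eta$ shifts the law by $1$. So
$\psi''$ is even and has period $T$. Jacobi's triple product identity (used for this family
by \citealp{kemp}) gives
\[
\psi(\eta)=\text{const}+\sum_{m\ge1}\Bigl[\log\bigl(1+e^{\eta-(m-1/2)T}\bigr)
+\log\bigl(1+e^{-\eta-(m-1/2)T}\bigr)\Bigr].
\]
The third derivative of each logarithm is bounded in absolute value by its second
derivative. Hence $|\psi'''|\le\psi''$.

Put $\alpha=1/(T+6)$. By symmetry and the last statement of Lemma~\ref{lem:geometry}, the
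bound $A\le T+7$ follows once $\psi_\mu(h)\ge\alpha h\psi_\mu'(h)$ for all $\mu$ and all
$h>0$. With $f(u)=\psi''(\eta_\mu+h-u)$, this reads
\begin{equation}\label{eq:centroid}
\int_0^h(u-\alpha h)f(u)\,du\ge0 .
\end{equation}
Suppose $h\le T+4$. Since $f(u)e^u$ is nondecreasing, the mean of $u$ on $[0,h]$ with
weight $f$ is at least its mean with weight $e^{-u}$. The latter is
$1-h/(e^h-1)\ge h/(h+2)\ge\alpha h$, which gives \eqref{eq:centroid}. Suppose $h>T+4$. Then
$(1-3\alpha)h>T$, so $[2\alpha h,(1-\alpha)h]$ contains a multiple $jT$. Pair each
$u\in[0,\alpha h]$ with $u+jT\in[2\alpha h,h]$. By periodicity, the two values of the
integrand sum to $(2u+jT-2\alpha h)f(u)\ge0$. The integrand is nonnegative at all unpaired
points, so \eqref{eq:centroid} holds again.

To bound $Q_1$, let $\epsilon=e^{-T/3}$ and $b=\psi'(T/6)$. The law $P_b$ gives the integer
$j$ mass proportional to $\epsilon^{(3j^2-j)/2}$. By reflection and translation, as
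$T\to\infty$,
\[
b\sim\epsilon,\qquad P_b\{1\}\sim\epsilon,\qquad P_{-b}\{1\}\sim\epsilon^2,\qquad
P_{-b+1}\{1\}\to1,\qquad P_{-b-1}\{1\}\to0 .
\]
The priors
\[
G_0=\tfrac12\delta_b+\tfrac12\delta_{-3b},\qquad
G_1=(1-4b^2)\,\delta_{-b}+2b^2\,\delta_{-b+1}+2b^2\,\delta_{-b-1}
\]
both have mean $-b$ and variance $V=4b^2$. Bayes' rule gives
$\E_{G_1}[\theta\mid X=1]\to2/3$. Keeping only the event $\{\theta=b,\ X=1\}$,
\[
\frac{R(G_1,1;G_0)}V\ge(1-o(1))\,\frac{\frac12\cdot\epsilon\cdot\frac49}{4\epsilon^2}
=\frac{1-o(1)}{18}\,e^{T/3}.
\]

For (ii), fix $\mu$ and apply Lemma~\ref{lem:slope} to $g=\psi_\mu$. Let $v=g''(0)$ and
$t_0=(k+l)/(B^2+B)$. Then $[-t_0,t_0]\subset[-l,k]$. On $[-t_0,t_0]$ we have
$|U(t)-U(0)|\le1$ and $g\le e^g-1\le2g$, so
\[
vt^2/11\le g(t)\le2vt^2\qquad(|t|\le t_0).
\]
Also $v/2=e^{U(0)}\ge e^{U(k)-B-3}\ge B^{-5}e^{-B-3}(k+l)^{-2}$. Thus $vt_0^2\ge1/n_0$ for
some $n_0$ that depends only on $A$.

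Take $n\ge n_0$. Replace $X$ by the sample mean, standardized to have mean $0$ and variance
$1$ under $P_\mu$. Its cumulant generating function $\tilde g(t)=ng(t/\sqrt{nv})$ lies
between $t^2/11$ and $2t^2$ on $[-1,1]$. It follows that $\E X^4\le C$. By convexity, the
tilt by $h$ has a mean $\theta=\tilde g'(h)$ with $|\theta|\ge\min\{|h|,1\}/11$. If
$|h|\ge1$, then $\E X^2\le121\,\theta^2$. If $|h|<1$, then $L_\theta<e^{-3}$ implies
$|hX|>1$, and so
\[
\E[X^2\,;\,L_\theta<e^{-3}]\le h^2\,\E X^4\le C\theta^2 .
\]
The family of sample means therefore satisfies \eqref{eq:twopoint} with $K=e^3$ and $K'=C$.
Lemma~\ref{lem:reduction} gives $Q_n\le CA^2$.
\end{proof}

We next identify the families with $A<\infty$. Condition \eqref{eq:qs} below is the
quasisymmetry condition of \citet{ba}. It says that $\psi''(\eta)\,d\eta$ is a doubling
measure.

\begin{theorem}\label{thm:criterion}
A regular family with $d=1$ is robust if and only if $H=\R$ and, for some $M<\infty$,
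\begin{equation}\label{eq:qs}
\frac1M\le\frac{\psi'(\eta+t)-\psi'(\eta)}{\psi'(\eta)-\psi'(\eta-t)}\le M
\qquad\text{for all }\eta\in\R,\ t>0 .
\end{equation}
A regular family with $d\ge2$ is robust if and only if
\[
\kappa\equiv\sup_{\theta\in\Theta}
\frac{\lambda_{\max}(\operatorname{Cov}_\theta X)}
{\lambda_{\min}(\operatorname{Cov}_\theta X)}<\infty .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, we must show that each condition is equivalent to $A<\infty$.

Let $d=1$ and $g=\psi_\mu$. If $A<\infty$, then Lemma~\ref{lem:geometry} gives $H=\R$ and,
for $t\ne0$,
\[
|tg'(t)|\le Bg(t)\le B^{1+2B}g(t/B^2)\le B^{1+2B}g(-t)\le B^{1+2B}|tg'(-t)| .
\]
This is \eqref{eq:qs}. Conversely, \eqref{eq:qs} and convexity give
$|g'(t)|\le(1+M)|g'(t/2)|\le2(1+M)g(t)/|t|$. Then $A<\infty$ by the last statement of
Lemma~\ref{lem:geometry}.

Let $d\ge2$. The expansion
$D(\mu,\mu+u)=\frac12u^\top(\operatorname{Cov}_\mu X)^{-1}u+o(|u|^2)$, taken along the
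extreme eigenvectors, shows that $A^2\ge\kappa$. Conversely, suppose $\kappa<\infty$, and
let $\eta_\mu+h\in H$ with $h\ne0$. Then $\nabla\psi_\mu(h)=\Sigma h$, where
$\Sigma=\int_0^1\nabla^2\psi(\eta_\mu+th)\,dt$ has condition number at most $\kappa$. Hence
\begin{equation}\label{eq:angle}
|h|\,|\nabla\psi_\mu(h)|\le\sqrt\kappa\ h\cdot\nabla\psi_\mu(h).
\end{equation}
For $\ell>0$, the ray in each unit direction $\omega$ meets $\{\psi_\mu=\ell\}$ in exactly
one point, say $r(\omega)\omega$. By implicit differentiation and \eqref{eq:angle},
$\log r$ is $\sqrt\kappa$-Lipschitz along great circles. Since $d\ge2$, this gives
$\max r\le\beta\min r$ with $\beta=e^{\pi\sqrt\kappa}$. Consequently, for every $\mu$,
\begin{equation}\label{eq:round}
|h'|\le|h|/\beta\quad\Longrightarrow\quad\psi_\mu(h')\le\psi_\mu(h).
\end{equation}

Put $g(t)=\psi_\mu(th)$, $u=1/(2\beta+1)$ and $s=1-u$. Apply \eqref{eq:round} at the base
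point $\eta_\mu+sh$, with increments $2uh$ and $-sh$:
\[
g(1+u)-g(s)-2ug'(s)\le-g(s)+sg'(s),\qquad\text{so}\quad g(1+u)\le2g'(s).
\]
Since $g$ is convex and nonnegative, $g'(1)\le g(1+u)/u$ and $g'(s)\le g(1)/u$. Together
with \eqref{eq:angle}, these give
$|h|\,|\nabla\psi_\mu(h)|\le2\sqrt\kappa\,u^{-2}\psi_\mu(h)$. The last statement of
Lemma~\ref{lem:geometry} now shows that $A<\infty$.
\end{proof}

By Lemma~\ref{lem:geometry}, robustness requires $\Theta=H=\R^d$. The binomial, Poisson,
negative binomial and gamma families fail because $\Theta\ne\R$. The hyperbolic secant
family fails because $H$ is bounded. On the other hand, \eqref{eq:qs} holds whenever $H=\R$
and the variance is bounded away from zero and infinity. It also holds for
$\nu(dx)=e^{-x^4}dx$, where Laplace's method gives $\psi''(\eta)\asymp(1+|\eta|)^{-2/3}$.
The product of two copies of this last family has $\kappa=\infty$, so robustness is not
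preserved under products.

For count data, we can say how badly robustness fails at each sample size.

\begin{proposition}\label{prop:counts}
For every $n\ge1$, the Bernoulli family has $1+\binom n2\le Q_n\le2+2\binom n2$, and the
Poisson family has $Q_n=\infty$.
\end{proposition}

\begin{proof}
Let $S=X_1+\dots+X_n$ and $m(S)=\E_{G_1}[\theta\mid S]$. Fix $t,z\in\Theta$. For small $q$,
take
\[
G_0=(1-q)\delta_0+q\delta_t,\qquad G_1=(1-p)\delta_{c'}+p\delta_z,\qquad
p=q^{3/2},\quad c'=\frac{qt-pz}{1-p}.
\]
Both priors have mean $qt$ and variance at most $V=qt^2$. The atom at $0\notin\Theta$ is
harmless: the map $\theta\mapsto\xi+(1-2\xi)\theta$ moves both priors into $\Theta$, keeps
the moment constraints, and changes the risk by $o(1)$ as $\xi\downarrow0$.

As $q\to0$, we have $p/c'\to0$ and $p/c'^2\to\infty$. So $m(0)$ and $m(1)$ tend to $0$,
while $m(j)\to z$ for $j\ge2$. Therefore
\[
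Q_n\ge P_t(S\le1)+(z-t)^2P_t(S\ge2)/t^2 .
\]
As $t\to0$, the right side tends to $1+\binom n2z^2$ in the Bernoulli case, and to
$1+n^2z^2/2$ in the Poisson case. Let $z\to1$ and $z\to\infty$, respectively.

For the Bernoulli upper bound, take any two priors with common mean $c$ and variances at
most $V$. By the monotone likelihood ratio property, $m$ is nondecreasing, and so is
$\theta\mapsto\E_\theta m(S)$. Thus $m(S)$ and $\theta$ have nonnegative covariance under
$G_0$. With $f=(m-c)^2$ and $F(\theta)=\E_\theta f(S)$, this gives
$R(G_1,n;G_0)\le V+\E_{G_0}F$.

Because $m$ is nondecreasing with values in $[0,1]$, the first differences of $f$ lie in
$[-c^2,(1-c)^2]$. Its second differences therefore lie in $[-1,1]$, and differentiating the
Bernstein polynomial $F$ twice gives $|F''|\le n(n-1)$. By Taylor's theorem,
$|\E_{G_i}F-F(c)|\le\binom n2V$ for $i=0,1$. Finally,
$\E_{G_1}F=\operatorname{Var}_{G_1}m(S)\le V$, so $\E_{G_0}F\le V+2\binom n2V$.
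\end{proof}

\begin{lemma}\label{lem:geometry}
If $A<\infty$, then $\Theta=H=\R^d$, and the following hold for all $\mu$ and all $h\ne0$:
\begin{enumerate}
\item[(a)] $\psi_\mu(h)\le|h|\,|\nabla\psi_\mu(h)|\le B\psi_\mu(h)$;
\item[(b)] $\psi_\mu(th)\le t^B\psi_\mu(h)$ for $t\ge1$;
\item[(c)] $\psi_\mu(h')<\psi_\mu(h)$ whenever $|h'|\le|h|/B^2$.
\end{enumerate}
Conversely, if a regular family satisfies $|h|\,|\nabla\psi_\mu(h)|\le B'\psi_\mu(h)$
whenever $\mu\in\Theta$ and $\eta_\mu+h\in H$, then $A\le1+B'$.
\end{lemma}

\begin{proof}
For $x,\mu,\theta\in\Theta$ and $h=\eta_\theta-\eta_\mu$, direct computation gives
\begin{equation}\label{eq:three}
D(x,\theta)-D(x,\mu)=\psi_\mu(h)-h\cdot(x-\mu).
\end{equation}

Assume $A<\infty$, and suppose that $\Theta$ has a boundary point $z$. Fix
$\mu,\theta'\in\Theta$. Since Kullback--Leibler balls are compact subsets of $\Theta$, we
have $D(\mu,\theta)\to\infty$ as $\theta\to z$. Hence $|\theta'-\mu|\le A|z-\mu|$. Letting
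$\mu\to z$ gives $\theta'=z$, which is impossible. So $\Theta=\R^d$.

The first inequality in (a) is convexity. For the second, suppose $\eta_\mu+h\in H$, and
take $x=\mu+\psi_\mu(h)h/|h|^2$ in \eqref{eq:three}. Then $D(x,\theta)=D(x,\mu)$, so
$|\theta-x|\le A|\mu-x|$. It follows that
\[
|\nabla\psi_\mu(h)|=|\theta-\mu|\le B|x-\mu|=B\psi_\mu(h)/|h| .
\]
In particular, $t^{-B}\psi_\mu(th)$ is nonincreasing in $t>0$ for as long as
$\eta_\mu+th\in H$. By lower semicontinuity, $\psi$ tends to infinity at every boundary
point of $H$, so the ray never leaves $H$. This proves $H=\R^d$, (a) and (b).

For (c), suppose $\psi_\mu(h')\ge\psi_\mu(h)$. Choose $h''$ on the segment $[0,h']$ with
$\psi_\mu(h'')=\psi_\mu(h)$. By (a) and the definition of $A$,
\[
|h|\,|\nabla\psi_\mu(h)|\le B\psi_\mu(h'')\le B|h''|\,|\nabla\psi_\mu(h'')|
\le AB|h'|\,|\nabla\psi_\mu(h)| .
\]
Thus $|h'|\ge|h|/(AB)>|h|/B^2$.

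For the converse, let $D(x,\theta)\le D(x,\mu)$. By \eqref{eq:three},
$\psi_\mu(h)\le|h|\,|x-\mu|$. The hypothesis then gives $|\theta-\mu|\le B'|x-\mu|$, and so
$|\theta-x|\le(1+B')|\mu-x|$.
\end{proof}

\begin{lemma}\label{lem:slope}
Suppose $A<\infty$, and let $g(t)=\psi_\mu(th)$ with $h\ne0$. Define $k,l>0$ by
$g(k)=g(-l)=B^{-5}$, and put
\[
U(t)=\log\frac{e^{g(t)}-1}{t^2},\qquad U(0)=\log\frac{g''(0)}2 .
\]
Then $B^{-2}\le l/k\le B^2$, and $|U'|\le(B+3)/(k+l)$ on $[-l,k]$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:geometry}(c). For the second, let
$Z=h\cdot(X-\mu)$. Since $\E_\mu Z=0$, Taylor's formula gives
\[
e^{U(t)}=\int_0^1(1-s)\,\E_\mu[Z^2e^{stZ}]\,ds .
\]
So $U$ is smooth, and it is convex by H\"older's inequality.

Let $t>k$ solve $g(t)=1/B$. Apply Lemma~\ref{lem:geometry}(a) at the base point
$\eta_\mu-lh$, with increment $(t+l)h$:
\[
(t+l)\bigl(g'(t)-g'(-l)\bigr)\le B\bigl(g(t)-g(-l)-(t+l)g'(-l)\bigr).
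\]
Hence $g'(t)\le1/(k+l)+A|g'(-l)|$. Lemma~\ref{lem:geometry}(a), applied at $\mu$, gives
$|g'(-l)|\le B^{-4}/l\le B^{-4}(1+B^2)/(k+l)$. Since $A(1+B^2)\le B^3$, we get
$g'(t)\le(1+1/B)/(k+l)$. Using $1/(1-e^{-u})\le1+1/u$ for $u>0$,
\[
U'(t)\le\frac{g'(t)}{1-e^{-g(t)}}\le\frac{(1+B)(1+1/B)}{k+l}\le\frac{B+3}{k+l}.
\]
By convexity, the same upper bound holds on $[-l,k]$. Replacing $h$ by $-h$ gives the lower
bound.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Berk(1966)]{berk}
Berk, R.~H. (1966). Limiting behavior of posterior distributions when the model is
incorrect. \emph{Annals of Mathematical Statistics}, \textbf{37}, 51--58.

\bibitem[Beurling and Ahlfors(1956)]{ba}
Beurling, A. and Ahlfors, L. (1956). The boundary correspondence under quasiconformal
mappings. \emph{Acta Mathematica}, \textbf{96}, 125--142.

\bibitem[Brown(1986)]{brown}
Brown, L.~D. (1986). \emph{Fundamentals of Statistical Exponential Families}. Institute of
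Mathematical Statistics.

\bibitem[Chen(2023)]{chen}
Chen, J. (2023). On the robustness of posterior means. arXiv:2303.08653, revised December
2024.

\bibitem[Chen and Wu(2026)]{chenwu}
Chen, J. and Wu, Y. (2026). Sharp regret--Hellinger bounds and optimal rates for Gaussian
empirical Bayes via polynomial approximation. arXiv:2605.02070.

\bibitem[Kemp(1997)]{kemp}
Kemp, A.~W. (1997). Characterizations of a discrete normal distribution. \emph{Journal of
Statistical Planning and Inference}, \textbf{63}, 223--229.

\bibitem[Kovalev and Maldonado(2005)]{km}
Kovalev, L.~V. and Maldonado, D. (2005). Mappings with convex potentials and the
quasiconformal Jacobian problem. \emph{Illinois Journal of Mathematics}, \textbf{49},
1039--1060.

\bibitem[Morris(1982)]{morris}
Morris, C.~N. (1982). Natural exponential families with quadratic variance functions.
\emph{Annals of Statistics}, \textbf{10}, 65--80.

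\bibitem[Owhadi et~al.(2015)]{owhadi}
Owhadi, H., Scovel, C. and Sullivan, T. (2015). On the brittleness of Bayesian inference.
\emph{SIAM Review}, \textbf{57}, 566--582.

\end{thebibliography}

\end{document}
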